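\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\MLE}{\operatorname{MLE}}
\newcommand{\ee}{\mathrm{e}}

\title{A short proof of the master stability criterion for dynamically coupled hypergraphs via mode rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral coupling can synchronize nonidentical oscillators when their mismatches act as constant disturbances. For directed hypergraphs with simultaneously triangularizable proportional and integral layers, Thomas Vadakkan, De Lellis and di Bernardo stated that a negative Master Stability Function implies linear transverse stability, and argued by induction on the transverse modes. We give a short proof that treats all modes at once. A rescaling makes the coupling between the modes arbitrarily small, so that stability follows from continuity over a single finite time window. The proof uses no induction, no estimate for a forced equation and no multiplicative ergodic theorem. It applies when the exponents are those of a compact attractor, taken with respect to the distribution of the synchronous trajectory. The same rescaling also handles exponents computed along a single Lyapunov regular trajectory, and the result for complete integral layers becomes a corollary. A three-node example shows that some such convention on the exponents is necessary, since the criterion can fail along an arbitrary trajectory.
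\end{abstract}

\section{Introduction}

Whether a network of oscillators synchronizes depends both on the individual dynamics and on the interconnections. The Master Stability Function (MSF) of Pecora and Carroll~\cite{PC} separates these two ingredients: one computes the maximum Lyapunov exponent (MLE) of a small parametric system and evaluates it at the Laplacian eigenvalues. The method has been adapted to proportional-integral coupling~\cite{BB} and to directed higher-order interactions~\cite{DR}. Thomas Vadakkan, De Lellis and di Bernardo~\cite{TDB} recently combined these two features with parameter mismatches. Their main result \cite[Theorem~2]{TDB} is an MSF criterion for mismatches that act as constant inputs and layers whose Laplacians are triangular in a common basis.

When the Laplacians are triangular but not diagonal, each transverse mode is driven by the preceding ones. The usual treatment is an induction along this cascade, as in Nishikawa and Motter~\cite{NM}, in~\cite{TDB} and, for delayed networks, in~\cite{BMM}. Its inductive step requires that a system with negative MLE still decay when it receives a decaying input. This step is asserted without proof in~\cite{TDB}, and it has been known since Perron~\cite{Perron} to fail for general time-varying systems. To complete it, one bounds the transition matrices between all pairs of times and then estimates a convolution for each mode. Dieci, Elia and Pugliese~\cite{DEP} do so under uniform exponential stability. Rastegar \cite[Proposition~2.4]{Ras} runs the induction for matrix products under Lyapunov regularity, which on a chaotic attractor is supplied by Oseledets' theorem~\cite{BP}. For stationary ergodic products, the underlying principle that the diagonal blocks determine the top exponent is due to Furstenberg and Kifer \cite[Lemma~3.6]{FK}; see also \cite[Section~4]{Ras}, where the product is expanded in its off-diagonal factors.

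The present work avoids the cascade. Multiplying the $i$th mode by $\varepsilon^i$ leaves growth rates unchanged and turns the network into an $O(\varepsilon)$ perturbation of the uncoupled master equations. It then suffices to compare the two systems over one finite time window. Both devices are classical. The rescaling is the one used to construct a matrix norm close to the spectral radius \cite[Lemma~5.6.10]{HJ}, and the finite window is the standard way to prove upper semicontinuity of the top exponent, see e.g.~\cite{AB}. Our contributions are: 1) we combine these devices into a short, self-contained proof of the criterion of~\cite{TDB} for the exponents of a compact attractor; 2) we deduce from the same rescaling the version for a single regular trajectory, and we obtain the result on complete integral layers \cite[Theorem~3]{TDB} as a special case; 3) we show that the criterion is false if the MLE, which~\cite{TDB} does not formally define, is read as the upper growth rate along an arbitrary trajectory.

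Section~\ref{sec:prel} recalls the two customary meanings of the MLE, and Section~\ref{sec:prob} describes the network. The proofs are in Section~\ref{sec:res}. Section~\ref{sec:ex} contains the counterexample, on which the proofs do not depend, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $I_n$ for the identity matrix, $1_N$ for the vector of ones, $\otimes$ for the Kronecker product and $[v_1;\dots;v_N]$ for vertical concatenation. We set $\Pi=I_N-1_N1_N^{\top}/N$. Vectors carry the Euclidean norm and matrices the induced norm. If $\|M(t)\|\le m$, every nonzero solution of $\dot\zeta=M(t)\zeta$ satisfies
\begin{equation}\label{eq:lip}
\Big|\frac{d}{dt}\log\|\zeta(t)\|\Big|\le m .
\end{equation}

\subsection{Lyapunov exponents}

\emph{Exponents of an attractor.} Let $\theta_t$ be the flow of a $C^1$ vector field, and let $K$ be a compact forward invariant set. A trajectory $\bar x(t)=\theta_t\bar x(0)$ in $K$ \emph{has distribution} $\nu$, a probability measure on $K$, if
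\begin{equation}\label{eq:dist}
\lim_{t\to\infty}\frac1t\int_0^t h(\bar x(s))\,ds=\int_K h\,d\nu
\qquad\text{for every continuous } h:K\to\mathbb R .
\end{equation}
Equilibria and periodic orbits have this property. So does almost every trajectory of an ergodic measure, by Birkhoff's theorem, and every trajectory in the basin of a physical measure, by definition. Given a continuous matrix function $M$ on $K$, let $\dot X=M(\theta_tp)X$ with $X(0,p)=I$, and put
\begin{equation}\label{eq:mle}
\MLE(M)=\operatorname*{ess\,sup}_{p\sim\nu}\ \limsup_{t\to\infty}\frac1t\log\|X(t,p)\| .
\end{equation}
For ergodic $\nu$ the upper limit is almost everywhere constant, and \eqref{eq:mle} is the usual MLE of the attractor~\cite{ER}. We do not need ergodicity.

\emph{Exponents of a regular trajectory.} Alternatively, one fixes a single trajectory, possibly unbounded, along which $\dot X=M(t)X$ is Lyapunov regular. A regular system with bounded coefficients and largest exponent at most $\chi$ has the following property~\cite{BP}: for every $\kappa>0$ there is $c\ge1$ such that
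\begin{equation}\label{eq:reg}
\|X(t)X(s)^{-1}\|\le c\,\ee^{\chi(t-s)+\kappa t},\qquad 0\le s\le t .
\end{equation}
In this setting we take \eqref{eq:reg} itself as the hypothesis, which also covers every uniformly exponentially stable system.

\section{Problem Statement}\label{sec:prob}

The network of~\cite{TDB} has $N$ nodes with states $x_i\in\mathbb R^n$ and parameters $\mu_i\in\mathbb R^q$, and two sets of directed hyperedges, $\mathcal E_P$ and $\mathcal E_I$. A hyperedge $e$ has tails $\mathcal T(e)$ with weights $\alpha_{ej}$ and heads $\mathcal H(e)$ with weights $\beta_{ej}$, and each family of weights sums to one. Write
\[
d_e(x)=\sum_{j\in\mathcal T(e)}\alpha_{ej}x_j-\sum_{j\in\mathcal H(e)}\beta_{ej}x_j ,
\]
and let $\mathcal E_P^i$ and $\mathcal E_I^i$ collect the hyperedges of which node $i$ is a head. The closed loop is
\[
\dot x_i=f(x_i,\mu_i)+\sum_{e\in\mathcal E_P^i}(\sigma_e)_P\,g(d_e(x))+u_i,
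\qquad
\dot u_i=\sum_{e\in\mathcal E_I^i}(\sigma_e)_I\,g(d_e(x)),
\]
where $f$ and $g$ are $C^1$ and $g(0)=0$. Define $L^P$ by $(L^Pv)_i=-\sum_{e\in\mathcal E_P^i}(\sigma_e)_P\,d_e(v)$ for $v\in\mathbb R^N$, and define $L^I$ likewise. The matrices $\widetilde L^P=\Pi L^P$ and $\widetilde L^I=\Pi L^I$ have zero row and column sums.

Let $\delta x_i,\delta u_i,\delta\mu_i$ be the deviations from the network averages $\bar x,\bar u,\bar\mu$, so that each family sums to zero. The synchronous dynamics is $\dot{\bar x}=f(\bar x,\bar\mu)+\bar u$ with $\bar u$ constant, and $\theta_t$ denotes its flow. With
\[
A(p)=\mathbf J_xf(p,\bar\mu),\qquad B=\mathbf J_\mu f(\bar x,\bar\mu),\qquad G=\mathbf J_xg(0),
\]
the deviations obey, to first order,
\begin{equation}\label{eq:lin}
\begin{aligned}
\delta\dot x&=\big[I_N\otimes A(\bar x)-\widetilde L^P\otimes G\big]\delta x+(I_N\otimes B)\delta\mu+\delta u,\\
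\delta\dot u&=-(\widetilde L^I\otimes G)\,\delta x .
\end{aligned}
\end{equation}
As in~\cite{TDB}, \emph{local transverse stability} of the synchronization manifold refers to this first-order system, and means that its solutions satisfy $\delta x(t)\to0$. We shall prove exponential decay of the full error
\[
z=[z_1;\dots;z_N],\qquad z_i=[\,\delta x_i;\ -\delta u_i-B\,\delta\mu_i\,],
\]
in which, as is customary with integral control, the disturbance is absorbed into the integrator.

\section{Results}\label{sec:res}

The structural hypothesis is that of~\cite{TDB}.

\begin{assumption}\label{ass}
Zero is a simple eigenvalue of $\widetilde L^I$. For some invertible $T\in\mathbb C^{N\times N}$, the matrices $\Lambda^P=T^{-1}\widetilde L^PT$ and $\Lambda^I=T^{-1}\widetilde L^IT$ are lower triangular with zero first column. Their diagonal entries are denoted by $\lambda_i^P$ and $\lambda_i^I$.
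\end{assumption}

The matrices of the master equations are
\[
\mathcal M_i(p)=\begin{bmatrix}A(p)-\lambda_i^PG&-I_n\\ \lambda_i^IG&0\end{bmatrix},\qquad i=2,\dots,N,
\]
and $\MLE(\mathcal M_i)$ is the value of the MSF at $(\lambda_i^P,\lambda_i^I)$. We can now prove \cite[Theorem~2]{TDB}. The condition on $\delta u(0)$ imposed there is not needed for this statement; its role is explained in Remark~\ref{rmk:sing}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $B$ be constant, and let the synchronous trajectory have distribution $\nu$ on a compact forward invariant set $K$. If $\chi=\max_{2\le i\le N}\MLE(\mathcal M_i)$ is negative, then the synchronization manifold is locally transversely stable. More precisely, every solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log\|z(t)\|\le\chi .
\end{equation}
\end{theorem}

\begin{proof}
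\emph{Rescale the modes.} Put $y=(T^{-1}\otimes I_{2n})z$. The first row of $T^{-1}$ is a left null vector of $\widetilde L^I$, hence a multiple of $1_N^\top$, and so $y_1=0$. For $0<\varepsilon\le1$ set $\zeta_i=\varepsilon^iy_i$, $i=2,\dots,N$. Then \eqref{eq:lin} becomes
\begin{equation}\label{eq:scaled}
\dot\zeta_i=\mathcal M_i(\bar x)\,\zeta_i+\sum_{2\le j<i}\varepsilon^{\,i-j}C_{ij}\,\zeta_j,
\qquad
C_{ij}=\begin{bmatrix}-\Lambda^P_{ij}G&0\\ \Lambda^I_{ij}G&0\end{bmatrix}.
\end{equation}
Whatever $\varepsilon>0$ we fix, $\zeta$ and $z$ have the same exponential growth rate. For $0\le\varepsilon\le1$, let $\Phi_\varepsilon(t,p)$ be the fundamental matrix of \eqref{eq:scaled} along the trajectory $\theta_tp$, with $\Phi_\varepsilon(0,p)=I$. Since $K$ is compact, the coefficients are bounded and \eqref{eq:lip} applies.

\emph{Choose one window.} Fix $\chi'>\chi$. At $\varepsilon=0$ the system consists of the uncoupled master equations, so $\limsup_{t\to\infty}t^{-1}\log\|\Phi_0(t,p)\|\le\chi$ for $\nu$-almost every $p$. These functions of $p$ are uniformly bounded by \eqref{eq:lip}. Fatou's lemma therefore gives a time $\tau>0$ such that
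\begin{equation}\label{eq:window}
\int_K\log\|\Phi_\varepsilon(\tau,p)\|\,d\nu(p)<\chi'\tau
\end{equation}
holds for $\varepsilon=0$. The integrand is continuous in $(\varepsilon,p)$ on the compact set $[0,1]\times K$. Hence \eqref{eq:window} also holds for some $\varepsilon>0$, which we fix.

\emph{Slide the window.} For a nonzero solution put $V(t)=\log\|\zeta(t)\|$. Since $\zeta(s+\tau)=\Phi_\varepsilon(\tau,\bar x(s))\,\zeta(s)$, we have
\[
V(s+\tau)-V(s)\le\log\|\Phi_\varepsilon(\tau,\bar x(s))\| .
\]
Integrate over $0\le s\le t$. The left side gives $\int_t^{t+\tau}V-\int_0^\tau V$, which is $\tau V(t)+O(1)$ by \eqref{eq:lip}. The right side gives at most $\chi'\tau t$ for large $t$, by \eqref{eq:dist} and \eqref{eq:window}. Thus $V(t)\le\chi't+O(1)$, and letting $\chi'\downarrow\chi$ proves \eqref{eq:rate}.
\end{proof}

If the exponents are instead those of a single regular trajectory, we use the same rescaling with $[0,t]$ as the window.

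\begin{theorem}\label{thm:reg}
Let Assumption~\ref{ass} hold and let $B$ be constant. Suppose that the systems $\dot X=\mathcal M_i(\bar x(t))X$, $i=2,\dots,N$, have property \eqref{eq:reg} with some $\chi<0$. Then \eqref{eq:rate} holds, and the synchronization manifold is locally transversely stable.
\end{theorem}

\begin{proof}
Fix $\kappa>0$, take $c$ in \eqref{eq:reg} common to all $i$, and for a given $t$ put $H=c\,\ee^{\kappa t}$. The coupling matrix in \eqref{eq:scaled} has norm at most $\varepsilon r$, where $r=\sum_{j<i}\|C_{ij}\|$. By variation of constants, $v(s)=\ee^{-\chi s}\|\zeta(s)\|$ satisfies $v(s)\le Hv(0)+\varepsilon rH\int_0^sv$ on $[0,t]$. With $\varepsilon=1/(1+rHt)$, Gronwall's inequality gives $v(t)\le 3Hv(0)$. Undoing the rescaling,
\[
\|y(t)\|\le3H(1+rHt)^{N-2}\,\ee^{\chi t}\,\|y(0)\| .
\]
The growth rate is therefore at most $\chi+(N-1)\kappa$, and $\kappa$ is arbitrary.
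\end{proof}

Simultaneously Jordanizable layers \cite[Corollary~2.1]{TDB} are an instance of Assumption~\ref{ass}, as noted there. The complete uniform integral layer of \cite[Theorem~3]{TDB}, for which $\widetilde L^I=\sigma_IN\,\Pi$ in the normalization of that paper, receives a separate proof there. It too is an instance of Assumption~\ref{ass}.

\begin{corollary}
If $\widetilde L^I=\varrho\,\Pi$ with $\varrho\ne0$, then Assumption~\ref{ass} holds for every proportional layer, with $\lambda_2^I=\dots=\lambda_N^I=\varrho$. Thus Theorems~\ref{thm:main} and~\ref{thm:reg} apply under their remaining hypotheses.
\end{corollary}

\begin{proof}
The subspace $W=\{v\in\mathbb C^N:1_N^\top v=0\}$ is invariant under $\widetilde L^P$, and $\widetilde L^I$ acts on it as the scalar $\varrho$. Take as columns of $T$ the vector $1_N$, followed by a basis of $W$ in which $\widetilde L^P|_W$ is lower triangular.
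\end{proof}

\begin{remark}\label{rmk:sing}
If $G$ is singular, as in the Lorenz simulations of~\cite{TDB}, each master equation conserves a component of its integrator state. Its exponent on all of $\mathbb C^{2n}$ is then never negative, and should be computed on $\mathcal S=\mathbb C^n\times G\mathbb C^n$ instead. This subspace contains the ranges of all $\mathcal M_i(p)$ and $C_{ij}$. The initialization $\delta u(0)=-(I_N\otimes B)\delta\mu$ of~\cite{TDB} places every $y_i(0)$ in $\mathcal S$. Under that initialization, both theorems hold with the exponents computed on $\mathcal S$: restrict \eqref{eq:scaled} to $\mathcal S^{N-1}$ and leave the proofs unchanged.
\end{remark}

\section{A Counterexample for Arbitrary Trajectories}\label{sec:ex}

One might hope to assume only that the master equations decay exponentially along the given trajectory. The following example, modeled on the effect found by Perron~\cite{Perron}, shows that this is insufficient even under all the other hypotheses of \cite[Theorem~2]{TDB}.

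\begin{proposition}
There is a network satisfying Assumption~\ref{ass}, with $N=3$, $n=1$, $g(x)=x$ and $f(x,\mu)=F(x)+\mu$, where $F$ is smooth and $F'$ is bounded, that has the following property. Along one (unbounded) synchronous trajectory, all solutions of both master equations decay exponentially, yet \eqref{eq:lin} has a solution with $\delta u(0)=-\delta\mu$ and $\delta x$ unbounded.
\end{proposition}

\begin{proof}
\emph{The network.} Let $a:[0,\infty)\to[-5/2,5/2]$ be a smooth function vanishing near $0$, to be chosen below, and let $b(t)=\int_0^ta$. Take $\bar\mu=\bar u=0$ and $\bar x(t)=\int_0^t\ee^{3s+b(s)}ds$. Define $F(\bar x(t))=\ee^{3t+b(t)}$ for $t\ge0$, and $F(x)=1+3x$ for $x\le0$. Then $F$ is smooth, $\dot{\bar x}=F(\bar x)$ and $F'(\bar x(t))=3+a(t)$.

Let the proportional layer be the complete graph and the integral layer the path $1\to2\to3$, all with unit weights. Assumption~\ref{ass} holds in the coordinates $y_1=z_1+z_2+z_3$, $y_2=z_2-z_1$, $y_3=z_2-z_3$, with $\lambda_i^P=3$, $\lambda_i^I=1$ for $i=2,3$, and
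\[
\dot y_2=\mathcal My_2,\qquad
\dot y_3=\mathcal My_3+\begin{bmatrix}0&0\\1&0\end{bmatrix}y_2,\qquad
\mathcal M=\begin{bmatrix}a(t)&-1\\1&0\end{bmatrix}.
\]
We start from $y_2(0)=[1;0]$ and $y_3(0)=0$, so that $\delta u(0)=-\delta\mu$.

\emph{The function $a$.} For $k=0,1,\dots$ in turn, let $a=-5/2$ on a plateau of length $3\cdot2^k$, and then $a=5/2$ on a plateau of length $2\cdot2^k$. Each plateau is preceded by a pause on which $a=0$, and plateaus and pauses are joined by fixed smooth ramps of unit length. During a pause, solutions rotate at unit speed. We can therefore choose its length in $(0,\pi]$ so that $y_2$ enters the next plateau $a=\pm5/2$ parallel to $[\pm1/2;1]$. This is an eigenvector of $\mathcal M$, so $y_2$ keeps its direction throughout the plateau.

Pauses and ramps occupy $O(\log t)$ of the interval $[0,t]$. Hence $b(t)\le-t/2+o(t)$. At the ends $s_k$ and $t_k$ of the $k$th negative and positive plateaus,
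\[
b(s_k)=-10\cdot2^k+O(k),\qquad b(t_k)=-5\cdot2^k+O(k).
\]

\emph{The master equation decays.} Let $\psi(t)$ be the polar angle of $y_2$. In the frame rotated by $\psi$, the master equation has the matrix
\[
a\begin{bmatrix}\cos^2\psi&-\sin2\psi\\0&\sin^2\psi\end{bmatrix},
\]
and $\cos^2\psi=1/5$ on the plateaus. The diagonal entries of its fundamental matrix are thus $\|y_2(t)\|=\ee^{b(t)/5+O(\log t)}$ and $\ee^{4b(t)/5+O(\log t)}$. The off-diagonal entry has modulus at most $\ee^{b(t)/5+O(\log t)}\int_0^t\ee^{3b(s)/5}ds$. All three are at most $\ee^{-t/10+o(t)}$.

\emph{The network error does not.} Let $\eta$ be the first component of $y_2$. The determinant $\omega=\det[y_2,y_3]$ satisfies $\dot\omega=a\omega+\eta^2$ and $\omega(0)=0$. Since $\eta^2=\|y_2\|^2/5$ on the plateaus,
\[
\omega(t_k)\ge\int_{s_k-1}^{s_k}\ee^{b(t_k)-b(s)}\eta(s)^2\,ds
=\ee^{b(t_k)-3b(s_k)/5+O(k)}=\ee^{2^k+O(k)} .
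\]
If $\delta x$ were bounded, $\delta u$ would grow at most linearly by \eqref{eq:lin}, and we would have $\omega(t_k)=O(t_k^2)=O(4^k)$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

For simultaneously triangularizable layers and mismatches that act as constant inputs, the size of the coupling between transverse modes is a matter of coordinates. Once it is made small, the MSF criterion on a compact attractor follows from Fatou's lemma, continuity and one time average. Along a regular trajectory it follows from one application of Gronwall's inequality. The counterexample shows that negative growth rates along an arbitrary trajectory are not enough. As in~\cite{TDB}, these conclusions concern the first-order transverse dynamics, and we make no claim about basins of attraction in the nonlinear network.

\end{document}
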